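# The Cost of Fixed-Length Answers in Multi-Server Private Information Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Private Information Retrieval (PIR) with side information when the length of a server's answer may not depend on the query. There are $N$ servers and $K$ messages, and the user holds $M$ messages whose identities need not be hidden. The best known rate $R$, due to Wang, Heidarzadeh, and Sprintson, exceeds the rate $R^*$ of the super-message scheme whenever $M+1$ does not divide $K$. Their scheme saves download by occasionally asking a server for nothing. In classical PIR, such variation in length has no effect on the capacity. We ask whether it is essential here.

We show that it is essential for the full gain, but that part of the gain can be obtained without it. First, we construct a fixed-length scheme that beats $R^*$ in every non-divisible case with $N\ge 2M+1$. Second, we prove that no zero-error fixed-length scheme, linear or not, achieves $R$ in any non-divisible case. Our bounds determine the excess of the fixed-length capacity over $1-1/N$ within a factor of two. Third, we find the exact capacity for $K\le 2(M+1)$: for every $N$ when all servers use the same length, and for $N\ge K$ when their lengths may differ. For $M=1$, equal lengths, and any fixed $K$, we also determine the excess asymptotically as $N\to\infty$.

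## I. Introduction

Private Information Retrieval (PIR) allows a user to download one of $K$ messages from $N$ servers without any server learning which one [1]. For replicated data and non-colluding servers, the capacity was found by Sun and Jafar [2]. It is attained by schemes with fixed answer lengths [2], [3], and also by schemes with random answer lengths [4]. In that setting, random lengths reduce the sub-packetization but do not increase the capacity.

This paper concerns PIR with Side Information (PIR-SI), where the user already knows $M$ messages and only the identity of the demand must be protected [5]. Related problems include PIR with private side information [6], PIR with coded side information [7], [8], and leaky PIR with side information [9].

Three papers are closest to ours. Kadhe *et al.* [5] merge the messages into $\lceil K/(M+1)\rceil$ super-messages and apply the scheme of [2]. This gives fixed-length answers and a rate that we denote by $R^*$. Li and Gastpar [10] claimed that $R^*$ is the capacity. Wang, Heidarzadeh, and Sprintson [11] disproved the claim by achieving a rate $R>R^*$ whenever $M+1$ does not divide $K$.

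The scheme of [11] departs from that of [5] in two ways. It varies the grouping of the messages more freely, and its answers have random lengths. It is therefore natural to ask what happens when the lengths are fixed. The experience of classical PIR suggests that $R$ should remain achievable with longer messages. On the other hand, the claim of [10] has since been described as concerning certain symmetric, constant-download schemes [9], which suggests that fixed lengths might bring the capacity back to $R^*$.

We show that neither guess is correct in general. Our first contribution is a scheme in which all answers have the same length and all servers see the same query distribution, and which still beats $R^*$ in every non-divisible case once $N\ge 2M+1$. Two of its super-messages overlap, and the overlap is placed differently at different servers.

Our second contribution is a converse that lies strictly below $R$ in every non-divisible case. Thus, unlike classical PIR, PIR-SI has different capacities for fixed and variable lengths.

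Finally, we give sharper converses in two regimes. For $K\le 2(M+1)$, our scheme is optimal among equal-length schemes. For $M=1$, it is optimal in the same class to leading order in $N$.

## II. Problem Setup

Random variables are written in bold, and $[i]:=\{1,\dots,i\}$. Entropies are measured in $q$-ary units.

We use the model of [5], [11]. Each of $N\ge2$ non-colluding servers stores the independent messages $\mathbf X_1,\dots,\mathbf X_K$, each uniform over $\mathbb F_q^L$. The $L$ symbols of a message are its *sub-packets*. The demand index $\mathbf W$ is uniform over $[K]$. Given $\mathbf W=W$, the side information index set $\mathbf S$ is a uniform $M$-subset of $[K]\setminus\{W\}$. We assume $1\le M\le K-2$, since rate $1$ is trivially achievable when $M=K-1$.

The user sends a discrete random query $\mathbf Q_n$ to server $n$. The tuple $(\mathbf W,\mathbf S,\mathbf Q_1,\dots,\mathbf Q_N)$ is independent of the messages. Server $n$ returns a string $\mathbf A_n$ over $\mathbb F_q$. This string is a function of $\mathbf Q_n$ and the messages, and its length is determined by $\mathbf Q_n$. A scheme must satisfy two conditions.

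- *Privacy:* $\mathbf Q_n$ is independent of $\mathbf W$ for every $n$.
- *Recoverability:* for every $(W,S)$, the demand $\mathbf X_W$ is a function of the queries, the answers, and $\mathbf X_S$.

A scheme is *fixed-length* if server $n$ always returns $d_n$ symbols, for some constants $d_1,\dots,d_N$. Its rate is $L/\sum_n d_n$. It is *balanced* if, in addition, $d_1=\dots=d_N$. Let $C_{\rm fix}$ and $C_{\rm bal}$ be the suprema of the rates in these two classes, over all $L$. Clearly $C_{\rm bal}\le C_{\rm fix}$. All our results hold for every field size $q$.

When lengths depend on the queries, the rate in [11] is computed from the expected download. We call the rate computed from the largest possible total download, as in [3], the *worst-case rate*.

## III. Main Results

This section states our bounds and compares them with the known rates. Throughout, let
$$m:=M+1,\qquad g:=\lceil K/m\rceil\ge 2,\qquad r:=K-(g-1)m\in[m],$$
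$$\theta:=\frac rm,\qquad p:=\frac{2r}{m+r}.$$
If $m$ divides $K$, then $\theta=p=1$. Otherwise $\theta<p<1$.

Let $T_k:=1+N+\dots+N^{k-1}$, with $T_0:=0$. For $x\ge 0$, define the strictly decreasing function
$$\mathcal R(x):=1-\frac1N+\frac{1}{N\,(T_{g-1}+xN^{g-1})}.$$
The rate of [5] is $R^*=\mathcal R(1)$. The rate of [11] is
$$R=\frac{N-1}{N-1/F(K/m)},\qquad F(\alpha):=\sum_{k=0}^{g-1}(N-1)^k\prod_{j=1}^k\frac{\alpha-j}{j}.\tag{1}$$

**Theorem 1.** *Let $t:=\lceil pN\rceil$. There is a balanced linear scheme with $L\le N^g$ and rate $\mathcal R(t/N)$. If $m$ does not divide $K$, this rate exceeds $R^*$ exactly when $N\ge (m+r)/(m-r)$, and in particular whenever $N\ge 2M+1$.*

**Theorem 2.** *For all $N$, $K$, and $M$,*
$$C_{\rm fix}\le\mathcal R(\theta),\qquad C_{\rm bal}\le\mathcal R\!\left(\frac{\lceil\theta N^{g-1}\rceil}{N^{g-1}}\right).$$

Since $t<2\theta N+1$ and $N^{g-2}\le T_{g-1}$, we have
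$$T_{g-1}+tN^{g-2}<2\,(T_{g-1}+\theta N^{g-1}).$$
Theorems 1 and 2 therefore determine the excess of either capacity over $1-1/N$ within a factor of two. They also give $C_{\rm bal}=R^*$ whenever $(m-r)N^{g-1}<m$.

**Theorem 3.** *Suppose $K\le 2(M+1)$. For every $N$,*
$$C_{\rm bal}=1-\frac{1}{N+N/\lceil pN\rceil},\qquad C_{\rm fix}\le 1-\frac1{N+1/p}.$$
*The second bound is attained if $N\ge K$ or if $pN$ is an integer. It also bounds the worst-case rate of every scheme.*

**Theorem 4.** *If $M+1$ divides $K$, then $C_{\rm bal}=C_{\rm fix}=R^*=R$. Otherwise, $C_{\rm fix}<R$.*

**Theorem 5.** *Let $M=1$ and fix an odd $K\ge 3$. As $N\to\infty$,*
$$C_{\rm bal}=\mathcal R\big(\tfrac23+O(N^{-1/g})\big).$$

**Remark 1.** One might try to stabilize the download of [11] by running the scheme many times on different parts of the messages. This breaks privacy, because all runs use the same $S$.

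For instance, take $N=K=3$ and $M=1$. If $W=1$, a given server is asked for a sum involving exactly messages $2$ and $3$ with probability $1/6$, for either choice of $S$. If $W=2$, this probability is $1/3$ for $S=\{3\}$ and $0$ for $S=\{1\}$. Two independent runs thus both request such a sum with probability $1/36$ under $W=1$, and $1/18$ under $W=2$. Theorem 4 shows that no other conversion to fixed lengths can approach $R$ either.

**Remark 2.** For $K\le2(M+1)$ and $N\ge K$, the quantity $1/(1-\text{rate})$ equals
$$N+1,\qquad N+\tfrac12\left(1+\tfrac mr\right),\qquad N+\tfrac mr$$
for $R^*$, $C_{\rm fix}$, and $R$, respectively. On this scale, fixed-length schemes retain exactly half of the gain of [11].

The retained share can be much smaller for large $K$. Let $M=1$, fix an odd $K$, and let $N\to\infty$. Then $N^g$ times the excess over $1-1/N$ tends to $1$ for $R^*$ and to $3/2$ for $C_{\rm bal}$. For $R$, it tends to $4^{g-1}/\binom{2g-2}{g-1}$, which grows like $\sqrt{\pi K/2}$.

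**Remark 3.** Our scheme borrows its pattern of sums from [2]. Covers by overlapping $m$-sets were used for coded side information in [7], [8], where the multi-server rate is $R^*$. The gain in Theorem 1 comes from giving different covers to different servers and then requesting fewer of the sums that involve both overlapping sets.

In the converses, Lemma 2 is a per-query form of the standard entropy step of [2]. The idea of attaching a possible side information set to every index of a query appears in [5], [10]. The sum that produces $K/m$ in Section V is the one behind the Caro–Wei bound [12]. The new step there is a concave change of scale that exploits the length constraint.

**Remark 4.** For $K>2(M+1)$, our bounds do not meet in general, and the exact fixed-length capacity remains open. In that range, we also do not know whether Theorem 2 extends to the worst-case rate.

## IV. Proof of Theorem 1

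We first describe what a single server is asked for.

A *layout* consists of a bit $\phi$ and an ordered list $B_1,\dots,B_g$ of $m$-sets that cover $[K]$ and are pairwise disjoint, except possibly for the pair $B_1,B_2$. Thus $|B_1\cup B_2|=m+r$ and $|B_1\cap B_2|=m-r$. Put $\tilde B_i:=B_i$, except that $\tilde B_2:=B_2\setminus B_1$ when $\phi=0$.

An index is *shared* if it lies in $\tilde B_1\cap\tilde B_2$. For an index $W$, let $i(W)$ be the least $i$ with $W\in B_i$.

Let $\lambda$ be the distribution on layouts in which $(B_1,\dots,B_g)$ is uniform and, independently, $\phi=1$ with probability
$$\gamma:=\frac{N-t}{N}\cdot\frac{m+r}{m-r}.$$
If $r=m$, then $t=N$ and we set $\gamma:=0$. We have $\gamma\le1$ because $t\ge pN$ and $1-p=(m-r)/(m+r)$.

For every nonempty $J\subseteq[g]$, a layout prescribes
$$x_J:=\begin{cases}(N-1)^{|J|-1},&\{1,2\}\not\subseteq J,\\ (t-1)(N-1)^{|J|-2},&\{1,2\}\subseteq J\end{cases}$$
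sums of *type* $J$. Such a sum adds one sub-packet of each message in its *support* $\bigcup_{i\in J}\tilde B_i$. The sums are listed in a fixed order of types. Their total number is
$$d=T_g-(N-t)N^{g-2}=T_{g-1}+tN^{g-2}.$$
We take $L:=(N-1)d+1\le N^g$. Given $(W,S)$, the scheme has three steps.

**Step 1:** The user draws a layout from $\lambda$, conditioned on $B_{i(W)}=\{W\}\cup S$.

*1) $i(W)\ge3$:* Every server is assigned this layout.

*2) $i(W)\le2$:* Let $\lambda'$ be $\lambda$ conditioned on the drawn $B_3,\dots,B_g$ and on $B_{i(W)}=\{W\}\cup S$. The user picks a uniformly random set of $N-t$ servers. Each of them is assigned a layout drawn from $\lambda'$ conditioned on $W$ being shared. Each of the other $t$ servers is assigned a layout drawn from $\lambda'$ conditioned on $W$ not being shared.

**Step 2:** Let $I:=[K]\setminus(\{W\}\cup S)$. The *trace* of a sum is the intersection of its support with $I$. Each server has exactly one sum with empty trace, and this sum involves $W$.

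The user arranges the remaining sums into $d-1$ *groups*. Each group contains one sum from every server, all with the same trace, and exactly one of these sums omits $W$.

The user then labels every occurrence of a message in a sum:

- An occurrence of $j\in I$ is labeled by the number of its group.
- An occurrence of $j\in S$ is labeled by the position of the sum in its server's list.
- The $N+(N-1)(d-1)=L$ occurrences of $W$ receive the distinct labels $1,\dots,L$.

**Step 3:** The user draws independent uniform permutations $\pi_1,\dots,\pi_K$ of $[L]$. An occurrence of message $j$ with label $l$ is replaced by the sub-packet $X_{j,\pi_j(l)}$. Each server receives its list of $d$ sums and returns their values.

**Lemma 1.** *The grouping in Step 2 exists. The resulting scheme is private, recoverable, and balanced, and its rate is $\mathcal R(t/N)$.*

*Proof:* See the Appendix. ∎

Finally, $\mathcal R(t/N)>R^*$ if and only if $pN\le N-1$. For $r<m$, this means $N\ge(m+r)/(m-r)$, and this threshold is at most $2m-1=2M+1$.

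## V. Proof of Theorem 2

Consider a fixed-length scheme, and put
$$d:=\frac1N\sum_n d_n,\qquad \delta:=L-(N-1)d.$$
If $\delta\le0$, the rate is at most $1-1/N$, which is below all our upper bounds. We therefore assume $\delta>0$, here and in the later converses. With $T:=d/\delta$, the rate equals
$$1-\frac1N+\frac1{NT}.\tag{2}$$
It thus suffices to bound $T$ from below.

Let $Q$ be a possible query to server $n$, and let $\mathbf A_{n,Q}$ be the answer to it. For $U\subseteq[K]$, define
$$u_{n,Q}(U):=\frac{d-H(\mathbf A_{n,Q}\mid \mathbf X_{[K]\setminus U})}{\delta},\qquad b_n:=\frac{d-d_n}{\delta}.$$
The function $u_{n,Q}$ is nonincreasing in $U$, and
$$u_{n,Q}(\emptyset)=T,\qquad u_{n,Q}(U)\ge b_n,\qquad \sum_n b_n=0.\tag{3}$$

**Lemma 2.** *Suppose $(Q_1,\dots,Q_N)$ has positive probability given $(W,S)$, and $U$ is disjoint from $\{W\}\cup S$. Then, for every $k\in[N]$,*
$$u_{k,Q_k}(U)\ge1+\sum_{n=1}^N u_{n,Q_n}(U\cup\{W\}).\tag{4}$$

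*Proof:* Let $V:=[K]\setminus(U\cup\{W\})$, and let $\mathbf A$ be the collection of answers to these queries. Since $S\subseteq V$, the demand is a function of $(\mathbf A,\mathbf X_V)$. Hence
$$\begin{aligned}\sum_n H(\mathbf A_{n,Q_n}\mid\mathbf X_V)&\ge H(\mathbf A\mid\mathbf X_V)\\&=L+H(\mathbf A\mid\mathbf X_V,\mathbf X_W)\\&\ge L+H(\mathbf A_{k,Q_k}\mid \mathbf X_{[K]\setminus U}).\end{aligned}$$
Substituting the definitions of $u$ and $\delta$ gives (4). ∎

Let $\ell:\mathbb R\to\mathbb R$ satisfy $\ell(x)=x$ for $x\le0$ and interpolate linearly between the values $\ell(T_k)=k$, $k\ge0$. Its slope on $[T_k,T_{k+1}]$ is $N^{-k}$, so it is increasing and concave. Since $T_{k+1}=1+NT_k$,
$$\ell(1+Nx)=1+\ell(x)\qquad\text{for all }x\ge0.\tag{5}$$

The next lemma handles unequal lengths. For balanced schemes, one can simply take $f=\ell$.

**Lemma 3.** *There is a nondecreasing function $f\ge\ell$ such that $\sum_n f(b_n)=0$ and*
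$$\frac1N\sum_n f(x_n)\le\ell\Big(\frac1N\sum_n x_n\Big)\quad\text{whenever }x_n\ge b_n\text{ for all }n.$$

*Proof:* For $\mu\in(0,1]$, let $k\ge0$ be the least integer with $N^{-k}\le\mu$. Define
$$f_\mu(x):=\begin{cases}\ell(x),&x\ge T_k,\\ k-\mu(T_k-x),&x\le T_k.\end{cases}$$
This function is increasing and concave, with slopes at most $\mu$. The slopes of $\ell$ to the left of $T_k$ are at least $\mu$, so $f_\mu\ge\ell$.

For fixed $x$, the value $f_\mu(x)$ is continuous in $\mu$, because the formulas for $k$ and $k+1$ agree at $\mu=N^{-k}$. It tends to infinity as $\mu\to0$, because $f_\mu(x)\ge\ell(y)-\mu(y-x)$ for every $y\ge x$. Also, $f_1=\ell$ and $\sum_n\ell(b_n)\le\sum_n b_n=0$. We can therefore choose $\mu$ with $\sum_n f_\mu(b_n)=0$, and we set $f:=f_\mu$.

Let $\bar x\ge0$ be the average of the $x_n$. If $\bar x\ge T_k$, Jensen's inequality gives $\frac1N\sum_nf(x_n)\le f(\bar x)=\ell(\bar x)$. If $\bar x<T_k$, then
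$$\frac1N\sum_nf(x_n)\le\frac1N\sum_n\big(f(b_n)+\mu(x_n-b_n)\big)=\mu\bar x\le\ell(\bar x).\qquad∎$$

Under the hypotheses of Lemma 2, combining (4), (5), and Lemma 3 gives
$$f\big(u_{k,Q_k}(U)\big)\ge\ell\big(u_{k,Q_k}(U)\big)\ge1+\frac1N\sum_nf\big(u_{n,Q_n}(U\cup\{W\})\big).\tag{6}$$

Define
$$\psi(U):=\frac1N\sum_n\mathbb E\,f\big(u_{n,\mathbf Q_n}(U)\big).$$
Each term involves only one query. By privacy, $\psi(U)$ is therefore unchanged if we condition on any value of $\mathbf W$.

Fix $W\notin U$ and condition on $\mathbf W=W$. When $\mathbf S\cap U=\emptyset$, we apply (6) and average over $k$. Otherwise, we use monotonicity. This yields
$$\psi(U)-\psi(U\cup\{W\})\ge\mathbb P(\mathbf S\cap U=\emptyset\mid\mathbf W=W)=\frac{\binom{K-1-|U|}{M}}{\binom{K-1}{M}}.$$
For $U=\emptyset$, the middle term of (6) allows us to replace $\psi(\emptyset)$ by $\ell(T)$. At the other end, $\psi([K])\ge\frac1N\sum_nf(b_n)=0$. Adding the indices $1,\dots,K$ to $U$ one at a time, we obtain
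$$\ell(T)\ge\sum_{j=0}^{K-1}\frac{\binom{K-1-j}{M}}{\binom{K-1}{M}}=\frac{\binom{K}{M+1}}{\binom{K-1}{M}}=\frac Km=g-1+\theta.$$
Hence $T\ge T_{g-1}+\theta N^{g-1}$, and (2) gives the first bound.

For a balanced scheme, all $b_n$ are zero. The functions $\lfloor u_{n,Q}\rfloor$ are then also nonincreasing and satisfy (3) and (4), with $\lfloor T\rfloor$ in place of $T$. The argument used no other property of $u$. Thus $\lfloor T\rfloor\ge T_{g-1}+\lceil\theta N^{g-1}\rceil$, which gives the second bound.

## VI. Proof of Theorem 3

Here $g=2$, $K=m+r$, $p=2r/K$, and $\mathcal R(x)=1-1/(N+1/x)$ for $x>0$.

We begin with the converse. Fix a possible query $Q$ to server $n$, and write $u:=u_{n,Q}$. By privacy, for each $W$ there is a set $S_W$ such that $Q$ has positive probability given $(W,S_W)$. Let $I_W:=[K]\setminus(\{W\}\cup S_W)$, which has size $r$. By (3) and (4),
$$u(U)\ge u(U\cup\{W\})+1-b_n\qquad\text{for all }U\subseteq I_W.\tag{7}$$

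Choose any $W$ and any $W'\in I_W$. We claim that for every $j\in[K]$,
$$u(\{j\})\ge b_n+(1-b_n)\big(\mathbb 1[j\in I_W]+\mathbb 1[j\in I_{W'}]\big).$$
If $j$ lies in neither set, this is (3). If it lies in exactly one, apply (7) once. If it lies in both, apply (7) first to $\{j\}$ with demand $W'$, and then to $\{j,W'\}\subseteq I_W$ with demand $W$.

Averaging over $j$ gives
$$\frac1K\sum_ju(\{j\})\ge p+(1-p)b_n.$$
Since $\mathbf W$ is uniform and independent of each $\mathbf Q_n$, inequality (4) with $U=\emptyset$ yields
$$T\ge1+\sum_n\mathbb E\,u_{n,\mathbf Q_n}(\{\mathbf W\})\ge1+pN.\tag{8}$$
Thus $C_{\rm fix}\le\mathcal R(p)$.

For balanced schemes, the same argument applied to $\lfloor u\rfloor$ gives $T\ge1+\lceil pN\rceil$. This matches Theorem 1 and determines $C_{\rm bal}$. It also shows that $C_{\rm fix}=\mathcal R(p)$ when $pN$ is an integer.

For the worst-case rate, let $Nd$ be the largest total download. Now $d_n$ and $b_n$ depend on $Q_n$, and $\sum_nb_n\ge0$ for every possible tuple of queries. This inequality is all that (7) and (8) require of the $b_n$, so the bound $\mathcal R(p)$ still holds.

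It remains to attain $\mathcal R(p)$ when $N\ge K$. Apply Step 1 and the grouping of Section IV to the first $K$ servers only. For $K$ servers we have $t=2r$, and there are $2r$ groups, each with trace $I$. Ask every remaining server for $2r$ sums with support $[K]$, and add one of these sums to each group. Label and permute the sub-packets as before, now with $L=K+2r(N-1)$.

The supports at the added servers are constant, and the proofs of privacy and recoverability in the Appendix apply unchanged. The total download is $K+2rN$, so the rate is $1-2r/(K+2rN)=\mathcal R(p)$.

## VII. Proof of Theorem 4

Direct substitution in (1) shows that $R=\mathcal R(x_0)$, where
$$x_0:=\frac{F(g-1+\theta)-N^{g-2}}{N^{g-1}-N^{g-2}}.$$
By the binomial theorem, $F(g-1)=N^{g-2}$ and $F(g)=N^{g-1}$.

If $m$ divides $K$, then $x_0=\theta=p=1$, and Theorems 1 and 2 give the claim.

Now suppose $0<\theta<1$. As a function of $s$, $F(g-1+s)$ is a polynomial of degree $g-1$ with nonnegative coefficients.

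- If $g=2$, this polynomial is affine, so $x_0=\theta<p$. Theorem 3 gives $C_{\rm fix}\le\mathcal R(p)<R$.
- If $g\ge3$, it is strictly convex on $[0,1]$, so $x_0<\theta$. Theorem 2 gives $C_{\rm fix}\le\mathcal R(\theta)<R$.

## VIII. Proof of Theorem 5

Here $K=2g-1$ and $p=2/3$, so Theorem 1 gives the lower bound on $C_{\rm bal}$. Since $T_{g-1}=O(N^{g-2})$, it remains to show that every balanced scheme with $\delta>0$ has
$$T\ge\big(\tfrac23-O(N^{-1/g})\big)N^{g-1}.\tag{9}$$
We may assume $T\le N^{g-1}$. All implied constants depend only on $K$.

A *state* is a triple $z=(n,Q,\sigma)$, where $\sigma:[K]\to[K]$ has no fixed point. We write $u_z:=u_{n,Q}\ge0$. Define a distribution $\nu$ on states as follows. The server $n$ is uniform, and $Q$ is distributed as $\mathbf Q_n$. Independently for each $W$, the singleton $\{\sigma(W)\}$ is distributed as $\mathbf S$ given $\mathbf Q_n=Q$ and $\mathbf W=W$. We consider only states of positive probability.

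For each $W$, we form a random *$W$-tuple* $(z_1,\dots,z_N)$. Run the scheme given $\mathbf W=W$, let $\sigma_n(W)$ be the actual side information index for every $n$, and draw the other values of each $\sigma_n$ as above. By privacy, a uniformly chosen member of this tuple has distribution $\nu$. All members agree on $\sigma(W)$, and they satisfy (4) for every $U$ that avoids $\{W,\sigma(W)\}$.

Call $\sigma$ *regular* if the digraph with arcs $W\to\sigma(W)$ has at least $g-1$ cycles.

**Lemma 4.** *Under $\nu$, the probability that $\sigma$ is not regular is $O(N^{-1/g})$.*

*Proof:* Fix a map $\sigma$ that is not regular. Deleting one vertex from each cycle leaves an acyclic digraph on at least $g+1$ vertices. Hence there are distinct $W_1,\dots,W_{g+1}$ such that $\{W_j,\sigma(W_j)\}$ avoids $U_{j-1}$ for every $j$, where $U_j:=\{W_1,\dots,W_j\}$.

Let $\mathcal A_g$ be the set of states with this map. Suppose it is nonempty, and put $\varepsilon:=\nu(\mathcal A_g)/(g+1)$. For $j=g,\dots,1$, let $\mathcal A_{j-1}$ consist of the states of $\mathcal A_j$ that occur in some possible $W_j$-tuple having at least $\varepsilon N$ members in $\mathcal A_j$.

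Every possible $W_j$-tuple has fewer than $\varepsilon N$ members in $\mathcal A_j\setminus\mathcal A_{j-1}$. Therefore $\nu(\mathcal A_j\setminus\mathcal A_{j-1})\le\varepsilon$, and so $\mathcal A_0$ is nonempty.

By (4) with demand $W_{g+1}$, we have $u_z(U_g)\ge1$ on $\mathcal A_g$. Downward induction using (4) then gives $u_z(U_j)\ge(\varepsilon N)^{g-j}$ on $\mathcal A_j$. Thus $(\varepsilon N)^g\le T\le N^{g-1}$, that is, $\varepsilon\le N^{-1/g}$. Summing over the at most $K^K$ maps proves the lemma. ∎

For $|U|\le g-1$, define the *deficit*
$$y_z(U):=\max\Big\{0,\;1-\frac{u_z(U)}{N^{g-1-|U|}}\Big\}\in[0,1].$$
For $|U|=g$, set $y_z(U):=0$. Let $Y_j:=\mathbb E_\nu\sum_{|U|=j}y_z(U)$.

In a $W$-tuple, every $U$ of size at most $g-1$ that avoids $\{W,\sigma(W)\}$ satisfies
$$y_{z_k}(U)\le\frac1N\sum_ny_{z_n}(U\cup\{W\})\qquad\text{for all }k.$$
For $|U|<g-1$, this follows from (4) and the convexity of $\max\{0,\cdot\}$. For $|U|=g-1$, (4) makes the left side zero.

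Let $c_z(U)$ be the number of $W$ for which $\{W,\sigma(W)\}$ avoids $U$. Taking expectations, and summing over all $U$ of size $j$ and all $W\notin U$, gives
$$\mathbb E_\nu\sum_{|U|=j}c_z(U)\,y_z(U)\le(j+1)Y_{j+1},\qquad 0\le j\le g-1.\tag{10}$$

We next bound $c_z(U)$ when $\sigma$ is regular and $|U|=j$. Put $a_i:=2^i\binom{g-2}{i}$ for $i\ge0$, and $a_{-1}:=0$. Since $K=2g-1$ and every cycle has at least two vertices, there are two cases.

*1) $\sigma$ is a permutation:* Each index lies in $\{W,\sigma(W)\}$ for exactly two values of $W$. Hence $c_z(U)\ge K-2j$.

*2) $\sigma$ consists of $g-1$ two-cycles and one further vertex $v$:* Again $c_z(U)\ge K-2j$, unless $U$ meets $j$ different two-cycles and contains $\sigma(v)$. There are $a_{j-1}$ such sets, and each has $c_z(U)=K-2j-1$.

Since $y_z\le1$, inequality (10) and Lemma 4 give
$$(K-2j)Y_j\le(j+1)Y_{j+1}+a_{j-1}+O(N^{-1/g}).$$

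Let $Z_j:=a_{j-1}+a_j/3$. The identity $ia_i=(K-1-2i)a_{i-1}$, used with $i=j$ and $i=j+1$, shows that
$$(K-2j)Z_j-a_{j-1}=\Big(j+\frac{K-2j}{3}\Big)a_j=(j+1)Z_{j+1}.$$
We have $Y_g=Z_g=0$, and $K-2j\ge1$ for $j\le g-1$. Downward induction therefore gives
$$Y_0\le Z_0+O(N^{-1/g})=\tfrac13+O(N^{-1/g}).$$
As $Y_0=1-T/N^{g-1}$, this proves (9).

## IX. An Illustrative Example

Take $N=K=3$ and $M=1$, the parameters of the example in [11]. Then $t=2$, $\gamma=1$, $d=3$, and $L=7$. Every layout has one shared message. A server is asked for the two pairwise sums that involve its shared message, and for one sum of all three messages.

Call the messages $a,b,c$, with their sub-packets privately permuted. Suppose the user wants $a$ and knows $b$. In Step 1, one random server has $a$ as its shared message, and the other two have $b$. If that server is the first, the answers can be arranged as follows.

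| | Server 1 ($a$ shared) | Server 2 ($b$ shared) | Server 3 ($b$ shared) |
|---|---|---|---|
| Empty trace | $a_1+b_1$ | $a_2+b_1$ | $a_3+b_1$ |
| Group 1 | $a_4+c_1$ | $b_2+c_1$ | $a_5+b_3+c_1$ |
| Group 2 | $a_6+b_3+c_2$ | $a_7+b_3+c_2$ | $b_2+c_2$ |

After removing $b$, the user reads $c_1$ from server 2 and $c_2$ from server 3. The other seven sums then give $a_1,\dots,a_7$.

A server can see which message is shared in its query. This message is the demand with probability $1/3$ and the side information with probability $2/3$. The side information is equally likely to be either of the other two messages. The shared message is therefore uniform, whatever the demand.

The rate is $7/9$, and by Theorem 3 no fixed-length scheme does better. Thus
$$R^*=\tfrac34\;<\;C_{\rm fix}=\tfrac79\;<\;R=\tfrac45.$$
With two servers instead of three, Theorem 3 gives $C_{\rm bal}=R^*=2/3$, whereas $R=3/4$.

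## Appendix

We prove the assertions of Lemma 1 in turn.

### A. Existence of the Grouping

We split the sums with nonempty trace into classes with three properties:

- All sums in a class have the same trace.
- Every server has the same number $y$ of sums in the class.
- In total, exactly $y$ sums of the class omit $W$.

Such a class can be grouped as required. Start one group with each of the $y$ sums that omit $W$. A server that supplies $s$ of these has $y-s$ sums involving $W$, one for each of the other groups.

*1) $i(W)\ge3$:* Write $i:=i(W)$. All servers have the same layout, and $B_i=\{W\}\cup S$ is disjoint from the other sets. At each server, the only sum with empty trace is the single sum of type $\{i\}$, and it involves $W$.

For each nonempty $J\subseteq[g]\setminus\{i\}$, the types $J$ and $J\cup\{i\}$ form a class. Each server has $x_J+(N-1)x_J=Nx_J$ sums in it. The sums omitting $W$ are those of type $J$, and there are $Nx_J$ of them in total.

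*2) $i(W)\le2$:* The sets $B_3,\dots,B_g$ are common to all servers. So is the nonempty set $D:=(B_1\cup B_2)\setminus(\{W\}\cup S)$.

At a given server, write $i:=i(W)$, and let $i'$ be the other element of $\{1,2\}$. Then $\tilde B_i$ contains $W$ and avoids $I$, while $\tilde B_{i'}\cap I=D$. Moreover, $W\in\tilde B_{i'}$ exactly when $W$ is shared at that server. Again, the only sum with empty trace is the single sum of type $\{i\}$, and it involves $W$.

Let $V\subseteq\{3,\dots,g\}$ and $v:=|V|$. There are two kinds of classes.

- If $v\ge1$, the types $V$ and $V\cup\{i\}$ form a class with $N(N-1)^{v-1}$ sums per server. At each of the $N$ servers, $(N-1)^{v-1}$ of them omit $W$.
- For every $v\ge0$, the types $V\cup\{i'\}$ and $V\cup\{1,2\}$ form a class with $t(N-1)^v$ sums per server. At each of the $t$ servers where $W$ is not shared, $(N-1)^v$ of them omit $W$. At the other servers, none do.

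In both kinds, the total number of sums omitting $W$ equals the number of sums per server.

### B. Proof of Privacy

We first show that, given $\mathbf W=W$, the layout of each server has distribution $\lambda$.

Consider the second case of Step 1. Under $\lambda$ conditioned only on $B_3,\dots,B_g$, the index $W\in B_1\cup B_2$ is shared with probability
$$\gamma\cdot\frac{m-r}{m+r}=\frac{N-t}{N}.$$
The permutations of $(B_1\cup B_2)\setminus\{W\}$ preserve both this distribution and the event that $W$ is shared. They also act transitively on the possible values of $B_{i(W)}$. Hence $W$ is shared with probability $(N-t)/N$ under $\lambda'$ as well.

A given server belongs to the chosen set of $N-t$ servers with exactly this probability. Its layout therefore has distribution $\lambda'$, which is also the distribution of the initial layout given $B_3,\dots,B_g$. In the first case of Step 1, its layout is the initial layout itself.

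Thus, given $(W,S)$, each server's layout has distribution $\lambda$ conditioned on $B_{i(W)}=\{W\}\cup S$. Under $\lambda$, the set $B_{i(W)}\setminus\{W\}$ is a uniform $M$-subset of $[K]\setminus\{W\}$, just as $\mathbf S$ is. Averaging over $\mathbf S$ gives $\lambda$.

Now condition on $(W,S)$, on all the layouts, and on the labels. Within one server, the occurrences of any one message have distinct labels. After Step 3, they carry a uniformly random list of distinct sub-packet indices, independently for different messages. The conditional distribution of a server's query therefore depends only on its own layout. It follows that the query is independent of $\mathbf W$ and has the same distribution at every server.

### C. Proof of Recoverability

The user first subtracts all sub-packets of $X_S$ from the answers. Each sum with empty trace then equals a sub-packet of $X_W$.

Within a group, all sums contain the same sub-packets of the messages in $I$. Subtracting the sum that omits $W$ from the other $N-1$ sums gives $N-1$ sub-packets of $X_W$. Every occurrence of $W$ is recovered in one of these two ways, and these occurrences carry all $L$ labels.

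### D. Proof of Achievable Rate

Every server returns exactly $d=T_{g-1}+tN^{g-2}$ symbols, so the scheme is balanced. Its rate is
$$\frac{L}{Nd}=\frac{(N-1)d+1}{Nd}=1-\frac1N+\frac1{Nd}=\mathcal R(t/N).\qquad∎$$
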